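# Escaping stationary points of sum-of-squares region-of-attraction problems by raising the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for the nonconvex region-of-attraction problem stop at points that are stationary among polynomials of a fixed degree. We ask how many further degrees of the Lyapunov function such a point can survive, given multipliers of sufficient degree and a mild condition on the strictness margins. Adding the degree of the vector field yields a feasible ascent direction, unless the decay constraint is tight where the shape touches the estimate and the optimality gap is exponentially small in the degree. This increment is sharp for the tightness criterion. For almost every vector field, an increment depending only on its dimension and degree leaves no stationary point other than a global optimum over all degrees.

## I. Introduction

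Sum-of-squares programming turns polynomial inequalities into semidefinite constraints [1], [2] and is a standard tool for the search for Lyapunov functions. When stability holds only on a region, the Lyapunov function is multiplied by an unknown S-procedure multiplier and convexity is lost. The main instance is the estimation of a region of attraction by a sublevel set containing the largest possible copy of a given shape [3], [4].

Cunis and Legat [5] solve this problem by a sequence of linearizations and prove local convergence to a Karush–Kuhn–Tucker (KKT) point. Olucak and Cunis [6] extend the method to quadratic subproblems. The analysis in [5] takes place in Banach spaces, and the degree is fixed because the space of all polynomials is incomplete. Yet a point computed in one degree is feasible in every higher degree, and the method can be restarted there. *For how many degrees can the point remain stationary?*

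To our knowledge, the available results do not answer this question. Convex hierarchies converge to the region of attraction [7], [8], and converse theorems bound the degree needed to certify a prescribed set [9], [10]. These statements concern global solutions, and they exclude neither persistent local optima nor long runs of degrees without progress. The enlargement algorithm of [11] comes with no optimality guarantee for its limit. Closest to our work is the expansion scheme of Chiang and Thorp [12] (see also [13]), which composes a Lyapunov function with an Euler step of the dynamics. That operation multiplies the degree and relies on strict decrease, whereas the constraints are tight at a stationary point.

In this paper, we show that an additive increase suffices. Let the system have $n$ states and degree at most $m$, and let the current Lyapunov function have degree $d$. We allow multipliers of sufficiently high degree and impose a condition on the margins (Assumption 1). The estimate then grows to first order along a feasible arc in each of the following cases.

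1. The degree is raised to at least $d+m$, and either the decay constraint is strict at the points where the shape touches the estimate, or the optimality gap exceeds $C\theta^d$. Here $C$ and $\theta<1$ depend only on the problem data (Theorem 3).
2. The degree is raised to at least $d+j(n,m)$, the vector field lies outside a null set, and the estimate is not optimal among all degrees. For arbitrary vector fields, an increment of order $d^n$ has the same effect (Theorem 4).

Spare degrees thus play the role that a spare column plays in low-rank semidefinite programming [14], [15].

Our proof tests the dual conditions against an infinitesimal version of the Chiang–Thorp step. This removes the bilinear term and leaves a truncated Liouville equation of the kind used in [7]. We then study higher Lie derivatives, which appear for other purposes in [16], [17]. The constant increment comes from a version for finite sets of a multiplicity lemma of Nesterenko and Binyamini [18, Lemma 13], which we prove by the method of zero estimates [19].

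Section II collects the algebraic tools and Section III states the problem. Section IV constructs ascent arcs, and Section V determines when they exist. Section VI shows by example that the increment $m$ is sharp and that the multiplier degrees must be allowed to grow.

*Notation.* The polynomials in $x=(x_1,\dots,x_n)$ of degree at most $d$ form $\mathbb R_d[x]$, and $\partial f$ is the gradient of $f$. The sums of squares form $\Sigma$. For even $d$, the cone $\Sigma_d=\Sigma\cap\mathbb R_d[x]$ is closed with nonempty interior, so its dual $\Sigma_d^*$ has a compact base. Measures are nonnegative.

## II. Preliminaries

Let $\phi$ be a polynomial vector field on $\mathbb R^n$ of degree at most $m$, with flow $\Phi_t$. We assume that $\phi(0)=0$ and that $A=\partial\phi(0)$ is Hurwitz. The region of attraction of the origin is $\mathcal R$. The Lie derivative $Lf=\partial f\,\phi$ raises the degree by at most $m-1$.

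### A. Positivity & Duality

Let $\mathcal M$ be the set of polynomials with $f(0)=0$ and $\partial f(0)=0$. For $f\in\mathcal M$, $r>0$, and a unit vector $e$, put
$$\widehat f(r,e)=f(re)/r^2 .$$
This extends continuously to $r=0$, where it is the quadratic part of $f$ evaluated at $e$. For compact $X\subset\mathbb R^n$, the set $\widehat X=\{(r,e)\mid r\ge0,\ |e|=1,\ re\in X\}$ is compact.

**Theorem 1** (Putinar [20]; Marshall [21, Theorem 9.5.3]). *Suppose $\Sigma+g\Sigma$ contains $a-|x|^2$ for some $a>0$, and let $X=\{g\ge0\}$. Then $f\in\Sigma+g\Sigma$ if $f>0$ on $X$. The same holds if $g(0)>0$, $f\in\mathcal M$, and $\widehat f>0$ on $\widehat X$.*

The next property of moment matrices is standard (see [22]).

**Lemma 1.** *Let $l\in\Sigma_{2k}^*$ and $g\in\mathbb R_k[x]$ with $\langle l,g^2\rangle=0$. Then $\langle l,gf\rangle=0$ whenever $\deg(gf)<2k$.*

*Proof.* The Cauchy–Schwarz inequality gives $\langle l,gf\rangle=0$ for $\deg f\le k$. If $\deg g\le k-2$, the choice $f=x_i^2g$ shows that $x_ig$ satisfies the hypothesis too. Hence so does every $x^\alpha g$ of degree at most $k-1$. Each monomial multiple of $g$ of degree below $2k$ is the product of a monomial of degree at most $k$ with $g$ or with such an $x^\alpha g$. ∎

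### B. Orders & Degrees

The *order* $\operatorname{ord}_yf$ is the least $i$ with $L^if(y)\neq0$. By analyticity, it is infinite exactly when $f$ vanishes on the trajectory through $y$.

**Theorem 2.**

(a) [18, Theorem 2] *If $\phi(y)\ne0$, $\deg f\le k$, and $\operatorname{ord}_yf$ is finite, then*
$$\operatorname{ord}_yf\le\chi(k):=2^{n+1}\big(k+(n-1)m\big)^n.$$

(b) (Bézout inequality; [19], [23, §12.3]) *Let an ideal $J\subset\mathbb C[x]$ be generated by polynomials of degree at most $D$. The irreducible components $V$ of codimension $c$ of its zero set, with local rings $\mathcal O_V$ in $\mathbb C^n$, satisfy*
$$\sum_V\operatorname{length}(\mathcal O_V/J\mathcal O_V)\deg V\le D^c .$$

(c) (Chardin [24]) *The restrictions of the polynomials of degree at most $k$ to an irreducible variety $V\subset\mathbb C^n$ of codimension $c$ span a space of dimension at most $\binom{k+n-c}{n-c}\deg V$.*

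## III. Region-of-attraction Estimation

Fix positive definite quadratic forms $p$ (the shape) and $\varrho_0$ (the positivity margin), and write $E_b=\{p\le b\}$. Fix a decay margin $\varrho\in\mathcal M$ of degree at most $m+2$ such that $\varrho-c|x|^2\in\Sigma$ for some $c>0$. The *slack* of a Lyapunov candidate $v$ is
$$h=-Lv-\varrho .$$

### A. Motivation

The function without slack is Zubov's integral [25],
$$Z(x)=\int_0^\infty\varrho(\Phi_t x)\,dt,\qquad LZ=-\varrho\quad\text{on }\mathcal R .$$
It is analytic near the origin, where the complexified flow decays exponentially. The identity $Z=Z\circ\Phi_t+\int_0^t\varrho\circ\Phi_\tau\,d\tau$ makes it analytic on all of $\mathcal R$.

A candidate with $v(0)=0$ is deformed into $Z$ by the family $v\circ\Phi_t+\int_0^t\varrho\circ\Phi_\tau\,d\tau$, whose slack is $h\circ\Phi_t$. These functions are not polynomials in general. Their derivative at $t=0$, however, is the polynomial $-h$, of degree at most $\deg v+m$. A linearized problem with $m$ spare degrees can therefore use this direction.

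### B. Nonlinear optimization problem

For even $d_0,d_1,d_2$, we consider
$$
\begin{aligned}
\min\ -b\quad\text{s.t.}\quad q_0&:=v-\varrho_0\in\Sigma,\\
q_1&:=s_1(p-b)+1-v\in\Sigma,\\
q_2&:=s_2(v-1)-Lv-\varrho\in\Sigma,
\end{aligned}\tag{1}
$$
in the variables $\xi=(v,b,s_1,s_2)$, where $v\in\mathbb R_{d_0}[x]$, $b>0$, and $s_i\in\Sigma_{d_i}$. The problem solved in [5] has $\varrho=\varrho_0=10^{-6}|x|^2$. The *linearization at $\xi$* is the convex problem in which $q_1$ and $q_2$ are replaced by their first-order expansions at $\xi$. A KKT point solves its own linearization.

Let $b_d$ be the supremum of $b$ over feasible points with $\deg v\le d$ and multipliers of any degree, and let $b^\star=\sup_db_d$. We make the following standing assumption about the candidate $v$ under study.

**Assumption 1.** There is $c>0$ such that (i) $v-\varrho_0-c|x|^2\in\Sigma$ or (ii) $\varrho+L\varrho_0-c|x|^2\in\Sigma$.

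Condition (i) says that the positivity margin is not binding. Condition (ii) covers all $v$ at once and can be met with arbitrarily small margins. Take $\varrho_0=\varepsilon|x|^2$ and $\varrho=C\varepsilon\sum x^{2\alpha}$, summed over $1\le|\alpha|\le\lceil(m+1)/2\rceil$. For $C$ large in terms of $\phi$ alone, $\varrho+L\varrho_0$ has a positive definite Gram matrix in these monomials $x^\alpha$.

Since $b_d$ need not be attained, we work with a slightly larger class of points.

**Definition 1.** A pair $(v,b)$ with $b>0$ is *admissible* if $v-\varrho_0\in\Sigma$, $v\le1$ on $E_b$, and $h\ge0$ on $\{v<1\}$. For such a pair, put
$$S=\overline{\{v<1\}},\qquad T=E_b\cap\{v=1\},\qquad N=\{v=1\}\setminus S .$$

Every feasible point gives an admissible pair. Let $\Omega$ be the set of points whose forward trajectory stays in $\{\varrho_0\le1\}$ and satisfies $\int_0^\infty\varrho\,dt\le1$. This set does not depend on $v$.

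**Lemma 2.** *The set $\Omega$ is a compact subset of $\mathcal R$. For an admissible pair, $S$ is forward invariant, $E_b\subset S\subset\Omega$, $v(0)<1$, $\partial v(0)=0$, and $N=\{v=1,\ \partial v=0\}$. For a feasible point, $N$ is empty.*

*Proof.* Continuous dependence on initial conditions shows that $\Omega$ is closed. A trajectory starting in $\Omega$ has $\int|x|^2dt<\infty$, so it comes arbitrarily close to the origin and converges.

On the bounded open set $\{v<1\}$ we have $Lv\le-\varrho$ and $v\ge\varrho_0$. Hence this set and its closure are forward invariant and lie in $\Omega$. As $v$ is not constant, $\{v=1\}$ is nowhere dense, so $E_b\subset S$. Following a trajectory in $\{v<1\}$ gives $v(0)<1$. Then $h$ has a local minimum at the origin, so $\partial v(0)A=0$ and $\partial v(0)=0$.

Points of $N$ are local minima of $v$, whereas $Lv\le-\varrho<0$ on $S\cap\{v=1\}$. This gives the formula for $N$ and shows that $h=-\varrho<0$ on $N$. For a feasible point, $h=q_2\ge0$ on $\{v=1\}$. ∎

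**Lemma 3.** *Let $g\in\mathcal M$ be nonnegative on $S$ and let $z\in\widehat S$. The first nonzero term of the sequence $\widehat{L^ig}(z)$, $i\ge0$, if there is one, is positive.*

*Proof.* Let $z=(r,e)$. For $r>0$, the terms are the derivatives at $t=0$ of $g(\Phi_t(re))/r^2$. For $r=0$, they are those of $g_2(\exp(tA)e)$, where $g_2$ is the quadratic part of $g$. Both functions are nonnegative for $t\ge0$, because $S$ is a forward invariant neighbourhood of the origin. ∎

## IV. Raising the Degree

Let $(v,b)$ be admissible, let $d_0\ge\deg v$ be even, and put $\mathcal W=\{w\in\mathbb R_{d_0}[x]\mid\partial w(0)=0\}$. The decay constraint is tight on the compact set
$$K=\{z\in\widehat S\mid\widehat h(z)=0\}.$$
For $z=(r,e)\in K$ and $x=re$, define a functional on $\mathcal W$ by
$$
\Lambda_z(w)=\varsigma(z)w(x)-\widehat{Lw}(z),\qquad
\varsigma(z)=\begin{cases}\widehat{Lh}(z)/\varrho(x),&v(x)=1,\\0,&v(x)<1.\end{cases}
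$$
By Lemma 3, $\varsigma\ge0$. If $r>0$ and $v(x)<1$, then $x$ is a local minimum of $h$ and $Lh(x)=0$. Thus the first formula holds whenever $r>0$, and $\varsigma$ is continuous on $K$.

**Definition 2.** An *ascent polynomial* is an element $w\in\mathcal W$ such that

- $\Lambda_z(w)>0$ for all $z\in K$,
- $w<0$ on $T$ and $w>0$ on $N$,
- $\langle l,w\rangle>0$ for all nonzero $l\in\Sigma_{d_0}^*$ with $\langle l,q_0\rangle=0$.

If there is none, $(v,b)$ is *stationary in degree $d_0$*.

By compactness of $E_b$ and of a base of $\Sigma_{d_0}^*$, an ascent polynomial satisfies
$$\kappa q_0+w\in\Sigma,\qquad\kappa(1-v)-w>0\ \text{ on }E_b\tag{2}$$
for all large $\kappa$. We first connect Definition 2 with problem (1).

**Proposition 1.** *Let $\xi$ be feasible and let $w$ be an ascent polynomial. For all sufficiently large $d_1,d_2$, there is an arc $\xi+t\Delta+t^2\Delta'$, feasible for small $t>0$, whose first two components are $v+tw$ and $b+t\beta$ with $\beta>0$. Moreover, $\xi+t\Delta$ is feasible for the linearization at $\xi$.*

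*Proof.* In $h=q_2+s_2(1-v)$, both terms are nonnegative on $S=\{v\le1\}$. Hence $q_2,s_2\in\mathcal M$, and $\widehat q_2=\widehat s_2\,(1-v)=0$ on $K$. At a point of $K$ with $v(x)=1$, the polynomial $q_2$ has a minimum, so $Lh=-s_2Lv=s_2\varrho$ there. Therefore $\varsigma=\widehat s_2$ on $K$.

For large $\kappa$ and small $\beta,c>0$, the polynomials
$$F_1=\kappa(1-v)-w-\beta s_1-c,\qquad F_2=\kappa h+s_2w-Lw-c|x|^2$$
thus satisfy $F_1>0$ on $E_b$ and $\widehat F_2>0$ on $\widehat S$. Since $1-\varrho_0=q_0+(1-v)$, Theorem 1 applies and gives $\sigma_i,\tau_i\in\Sigma$ with
$$F_1=\tau_1+\sigma_1(b-p),\qquad F_2=\tau_2+\sigma_2(1-v).$$
Put $\delta_i=\sigma_i-\kappa s_i$. As $F_2(0)=0$, we have $\sigma_2(0)=0$ and $\delta_2\in\mathcal M$. For large $C$, Theorem 1 also gives $\sigma_i',\tau_i'\in\Sigma$ with
$$C-\beta\delta_1=\tau_1'+\sigma_1'(b+1-p),\qquad C|x|^2+\delta_2w=\tau_2'+\sigma_2'(1-\varrho_0).$$
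Take the multipliers $s_i+t\delta_i+t^2\sigma_i'=(1-t\kappa)s_i+t\sigma_i+t^2\sigma_i'$. Substitution in (1) yields
$$
\begin{aligned}
q_0(t)&=(1-t\kappa)q_0+t(\kappa q_0+w),\\
q_1(t)&=(1-t\kappa)q_1+t(\tau_1+c)+t^2\big(\tau_1'+(1-t\beta)\sigma_1'-C\big),\\
q_2(t)&=(1-t\kappa)q_2+t(\tau_2+c|x|^2)+t^2\big(\tau_2'+\sigma_2'q_0(t)-C|x|^2\big).
\end{aligned}
$$
All of these are sums of squares for $0<t\le\min\{1/\kappa,1/\beta,c/C\}$. Dropping the terms with a factor $t^2$ gives the claim for the linearization. ∎

Consequently, a feasible point is stationary in degree $d_0$ if it is a local minimizer, a KKT point, or a solution of its own linearization for arbitrarily large $\min\{d_1,d_2\}$. For admissible pairs we need the following variant.

**Proposition 2.** *If an admissible pair $(v,b)$ is not stationary in degree $d_0$, then $b_{d_0}>b$.*

*Proof.* Let $w$ be an ascent polynomial, $v_t=v+tw$, and $h_t=h-tLw$. For small $t>0$, (2) gives $v_t-\varrho_0\in\Sigma$ and $v_t<1$ on some $E_{b'}$ with $b'>b$. By Theorem 1, it remains to show that $\widehat h_t>0$ wherever $v_t\le1$.

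Otherwise there are $t_k\downarrow0$ and $z_k\to z$, lying over points $x_k\to x$, with
$$1-v(x_k)\ge t_kw(x_k),\qquad\widehat h(z_k)\le t_k\widehat{Lw}(z_k).\tag{3}$$
Near $N$ we have $v\ge1$ and $w>0$, so $x\in S$ and $z\in K$. If $v(x)<1$, then eventually $\widehat h(z_k)\ge0>\widehat{Lw}(z_k)$, contradicting (3).

If $v(x)=1$, then $Lv(x)=-\varrho(x)<0$. The trajectory through $x_k$ therefore crosses $\{v=1\}$ at a nearby point of $S$, where $h\ge0$. Cauchy's mean value theorem gives
$$h(x_k)\ge a_k(1-v(x_k)),\qquad a_k\to Lh(x)/\varrho(x)\ge0 .$$
Since $h\ge0$ on $\{v<1\}$, this remains true with $a_k^+=\max\{a_k,0\}$ in place of $a_k$. Now (3) gives $Lw(x_k)\ge a_k^+w(x_k)$. In the limit $\Lambda_z(w)\le0$, a contradiction. ∎

## V. Theoretical Analysis

Throughout this section, $(v,b)$ is admissible, satisfies Assumption 1, and has $d=\deg v\ge2$. The bilinearity of the decay constraint enters $\Lambda_z$ through $\varsigma$. We begin by showing that $m$ spare degrees remove this term from the dual conditions.

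**Proposition 3.** *Let $(v,b)$ be stationary in degree $d_0\ge d+m$. Then $v(0)=0$, and there are finitely supported measures $\mu$ on $K$ and $\nu$ on $T$ such that*
$$\int\widehat{Lw}\,d\mu+\int w\,d\nu=0\qquad\text{for all }w\in\mathcal M\text{ with }\deg w<d_0 .\tag{4}$$
*Moreover, $\nu(T)=\int\widehat\varrho\,d\mu=1$, and $h=0$ on $\operatorname{supp}\nu$.*

*Proof.* With $l$ restricted to a base of $\Sigma_{d_0}^*$, Definition 2 asks for $w$ to be positive on a compact set of functionals. As no such $w$ exists, zero lies in their convex hull. Hence there are finitely supported measures $\mu,\nu,\eta$ on $K,T,N$ and some $l\in\Sigma^*_{d_0}$ with $\langle l,q_0\rangle=0$, not all zero, such that
$$\int\Lambda_z(w)\,d\mu-\int w\,d\nu+\int w\,d\eta+\langle l,w\rangle=0\qquad\text{for all }w\in\mathcal W.\tag{5}$$
Insert $w=-h$, which belongs to $\mathcal W$. Since $h$ vanishes on $K$ and equals $-\varrho$ on $N$,
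$$\int\widehat{Lh}\,d\mu+\int h\,d\nu+\int\varrho\,d\eta+\langle l,Lv+\varrho\rangle=0 .\tag{6}$$
The first term is nonnegative by Lemma 3, and so are the next two. We claim that the fourth is at least $c\langle l,|x|^2\rangle$.

Under Assumption 1(i), $\langle l,q_0\rangle=0$ forces $\langle l,x_i^2\rangle=0$ for all $i$. Lemma 1 then gives $\langle l,Lv\rangle=0$, while $\langle l,\varrho\rangle\ge0$. Under Assumption 1(ii), write $q_0=\sum g_i^2$. Each $g_iLg_i$ has degree below $d_0$, so $\langle l,Lq_0\rangle=0$ by Lemma 1. The fourth term then equals $\langle l,\varrho+L\varrho_0\rangle$. The claim follows in both cases.

All terms of (6) therefore vanish. This gives $\varsigma=0$ on $\operatorname{supp}\mu$, $h=0$ on $\operatorname{supp}\nu$, $\eta=0$, and $\langle l,|x|^2\rangle=0$. By Lemma 1, $\langle l,w\rangle=\lambda w(0)$ for $\deg w<d_0$, where $\lambda=\langle l,1\rangle$. Thus (5) implies (4).

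Finally, $\lambda v(0)=\langle l,q_0\rangle=0$. The choices $w=1$ and $w=v$ in (5) give $\nu(T)=\lambda=\int\widehat\varrho\,d\mu$. If $\lambda=0$, then $\mu=\nu=0$, and $l$ vanishes on $\mathcal W$ as well as on linear forms. This would make all multipliers zero. Hence $v(0)=0$, and we may normalize $\lambda=1$. ∎

Equation (4) is a truncated Liouville equation with initial measure $\nu$. To draw conclusions about $b$, we express the optimality gap through $Z$.

**Lemma 4.** *There is a constant $C_0$, depending only on $\phi,p,\varrho,\varrho_0$, such that*
$$b^\star-b\le C_0\big(1-\max_{E_b}Z\big).$$

*Proof.* The right-hand side is nonnegative because $E_b\subset\Omega$. Let $b'>b$ belong to a feasible point. Then $E_{b'}\subset\Omega$, and $\zeta(\beta)=\max_{E_\beta}Z$ is continuous and at most one on $[b,b']$.

A maximizer $y$ on $E_\beta$ is nonzero, so $LZ(y)=-\varrho(y)\ne0$. Hence $p(y)=\beta$ and $\partial Z(y)=a\,\partial p(y)$ with $a=\varrho(y)/|Lp(y)|$. Since $|Lp|\le C_0\varrho$ on $\Omega$ for some $C_0$, we have $a\ge1/C_0$. Scaling $y$ shows that the lower right Dini derivative of $\zeta$ at $\beta<b'$ is at least $a$. Thus $b'-b\le C_0(\zeta(b')-\zeta(b))$, and the result follows on taking the supremum over $b'$. ∎

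**Theorem 3.** *There are $C>0$ and $\theta\in(0,1)$, depending only on $\phi,p,\varrho,\varrho_0$, with the following property. If $(v,b)$ is stationary in degree $d_0\ge d+m$, then*

(a) *$Lv(y)=-\varrho(y)$ at some point $y\in T$, and*

(b) *$b^\star-b\le C\theta^{d_0}$.*

*Proof.* Part (a) is contained in Proposition 3.

For (b), we use Siciak's theorem [26]: a function holomorphic near a polynomially convex compact set is approximated there by polynomials at a geometric rate in the degree. A real compact set is polynomially convex and has arbitrarily small polynomially convex compact neighbourhoods. With Cauchy's estimates, we obtain a polynomial $W$ of degree below $d_0$ whose $C^2$ distance from $Z$, on a fixed neighbourhood of $\Omega$, is $O(\theta^{d_0})$.

Since $Z$ and $\partial Z$ vanish at the origin, we may subtract the affine part of $W$ and assume $W\in\mathcal M$. Then $|\partial(W-Z)|=O(\theta^{d_0})|x|$ on $\Omega$, and so
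$$|W-Z|\le\epsilon,\qquad|LW+\varrho|\le\epsilon\varrho\qquad\text{on }\Omega,$$
with $\epsilon=O(\theta^{d_0})$ independent of $v$. By (4),
$$\max_{E_b}Z+\epsilon\ \ge\ \int W\,d\nu=-\int\widehat{LW}\,d\mu\ \ge\ 1-\epsilon .$$
Lemma 4 completes the proof. ∎

We turn to exact optimality. In the setting of Proposition 3, let
$$Y=\operatorname{supp}\nu\ \cup\ \{re\mid(r,e)\in\operatorname{supp}\mu,\ r>0\}.$$
This is a finite nonempty subset of $\mathcal R\setminus\{0\}$, so it contains no equilibrium. Every $m-1$ further degrees force one more order of vanishing on $Y$.

**Lemma 5.** *Let $g\in\mathcal M$ be nonnegative on $S$, with $\widehat g=0$ on $\operatorname{supp}\mu$. If $\deg g+k(m-1)<d_0$, then $\operatorname{ord}_yg>k$ for all $y\in Y$.*

*Proof.* Suppose, for some $i\le k$, that $\widehat{L^jg}=0$ on $\operatorname{supp}\mu$ for $j\le i$ and that $L^jg=0$ on $\operatorname{supp}\nu$ for $j<i$. This holds for $i=0$. By (4),
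$$\int\widehat{L^{i+1}g}\,d\mu+\int L^ig\,d\nu=0 .$$
Both integrands are nonnegative on the supports by Lemma 3, so they vanish there. The claim follows by induction. ∎

At a single point, a polynomial of degree $d$ can have finite order comparable to $d^n$. Applying Lemma 5 only to $h$ therefore does not give an increment independent of $d$. We will instead apply it to the square of a polynomial of least degree vanishing on $Y$. For this step we use the following condition.

**Assumption 2.** No nonzero polynomial vanishes on a nonconstant trajectory in $\mathcal R$.

For $m\ge2$, this holds for Lebesgue-almost every $\phi$, as shown in the Appendix. Put
$$H=(4n^3)^n,\qquad M=nH(m-1).$$

**Lemma 6.** *Let Assumption 2 hold. If $f\neq0$ has degree at most $k$ and order greater than $nH$ at every point of $Y$, then a nonzero polynomial of degree at most $(k+M)/4$ vanishes on $Y$.*

*Proof.* For $0\le i\le n$, let $J_i\subset\mathbb C[x]$ be generated by $f,Lf,\dots,L^{iH}f$. These have degree at most $D=k+M$. The zero sets $X_0\supset\dots\supset X_n$ contain $Y$. Their $n+1$ local dimensions at $y\in Y$ lie in $\{0,\dots,n-1\}$, so two consecutive ones agree. Hence, for some $i<n$, the sets $X_i$ and $X_{i+1}$ share an irreducible component $V$ through $y$.

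Let $P$ be the prime ideal of $V$. If $LP\subset P$, all elements of $P$ would vanish on the trajectory through $y$, contrary to Assumption 2. So there is $g\in P$ with $Lg\notin P$. By the Leibniz rule,
$$I_j=\{u\in\mathcal O_V\mid u,Lu,\dots,L^ju\in P\mathcal O_V\}$$
is an ideal. Moreover, $g^j\in I_{j-1}\setminus I_j$, because $L^j(g^j)\equiv j!\,(Lg)^j$ modulo $P$. From $J_{i+1}\subset P$ we get $J_i\mathcal O_V\subset I_H$. Therefore $\mathcal O_V/J_i\mathcal O_V$ has length greater than $H$.

Group the components so obtained by the index $i$ and the codimension $c$. There are at most $n^2$ groups. By Theorem 2(b), each has total degree $\delta\le D^c/H$. For $k'=\lfloor n\delta^{1/c}\rfloor$,
$$\binom{k'+n}{n}\Big/\binom{k'+n-c}{n-c}\ \ge\ \Big(\frac{k'+n}{n}\Big)^c>\delta .$$
By Theorem 2(c), a nonzero polynomial of degree at most $k'\le nDH^{-1/n}=D/(4n^2)$ vanishes on the group. Multiply these polynomials and take a nonzero real or imaginary part. ∎

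We now combine the two lemmas. Define
$$R=2\max\{nH,\chi(M)\},\qquad j(n,m)=m+M+5+R(m-1).$$

**Theorem 4.** *Let $(v,b)$ be stationary in degree $d_0$, and suppose that either*

(a) *$d_0>d+m+(m-1)\chi(d+m)$, or*

(b) *Assumption 2 holds and $d_0\ge d+j(n,m)$.*

*Then $b\ge b^\star$. In particular, a feasible point with this property is globally optimal among all degrees.*

*Proof.* Fix $y\in\operatorname{supp}\nu$. It suffices to show that $h$ vanishes on the trajectory through $y$, since then $Z(y)=v(y)-v(0)=1$ and Lemma 4 applies. Recall that $\deg h\le d+m$.

In case (a), Lemma 5 with $g=h$ gives $\operatorname{ord}_yh>\chi(d+m)$. The order is then infinite by Theorem 2(a).

In case (b), suppose $h\ne0$. By Lemma 5, $h$ has order greater than $nH$ on $Y$. Let $f$ be a nonzero polynomial of least degree $k$ vanishing on $Y$. Lemma 6 gives $k\le(d+m+M)/4$.

The polynomial $g=|x|^4f^2$ is nonnegative, and $\widehat g$ vanishes on $\operatorname{supp}\mu$, including the points with $r=0$. Furthermore, $\deg g+R(m-1)<d_0$. Lemma 5 shows that $f$ has order greater than $R/2$ on $Y$.

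Since $R/2\ge nH$, Lemma 6 applies to $f$ itself. Minimality gives $k\le(k+M)/4$, and so $k\le M$. Since $R/2\ge\chi(M)$, Theorem 2(a) shows that $f$ vanishes on the trajectory through $y$. This contradicts Assumption 2, so $h=0$. ∎

The increment $j(n,m)$ is independent of $d$, the shape, the margins, and the coefficients of $\phi$. It also limits how long the optimal values can stall.

**Corollary 1.** *Let Assumptions 1(ii) and 2 hold, and let (1) be feasible with $\deg v\le d$. Then either $b_d=b^\star$, or $b_{d_0}>b_d$ for every even $d_0\ge d+j(n,m)$.*

*Proof.* Along a maximizing sequence for $b_d$, we have $0\le v\le1$ on a fixed ellipsoid. A subsequence therefore converges to an admissible pair $(v,b_d)$. If $b_d<b^\star$, this pair is not stationary in degree $d_0$ by Theorem 4, and Proposition 2 applies. ∎

## VI. Examples

Both examples are scalar, with $p=x^2$ and $\varrho=\varrho_0=\varepsilon x^2$ for $0<\varepsilon<1$. The given points satisfy Assumption 1(i).

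**Example 1** (the increment in Theorem 3(a) is sharp). Let $m=2k+1\ge3$. On $[0,1]$, take the Gauss rule with $k/2$ nodes if $k$ is even, and the Gauss–Radau rule with $(k+1)/2$ nodes including zero if $k$ is odd. Its nodes $y_i$ lie in $[0,1)$, its weights $a_i$ are positive, and it is exact below degree $k$. Let $\omega$ be the monic polynomial of degree $k$, of the form $P^2$ or $yP^2$, whose zeros are the nodes. If $\deg G\le k$ and $\gamma$ is the coefficient of $y^k$ in $G$, then
$$\int_0^1G=\sum_ia_iG(y_i)+\gamma\int_0^1\omega .\tag{7}$$

For $\phi(x)=-\tfrac12x(\varepsilon+\omega(x^2))$, the point $\xi=(x^2,1,1,0)$ is feasible with slack $h=x^2\omega(x^2)$. The slack is positive on $T=\{\pm1\}$. Theorem 3 thus gives an ascent arc for $d_0=m+3$, the least even number not below $d+m$.

For $d_0\le m+1=d+m-1$, however, $\xi$ is globally optimal for all $d_1,d_2$. Suppose a feasible point has $\tilde b>1$, and write the even part of $\tilde v$ as $W(x^2)$. Then $W(0)\ge0$, $W(\tilde b)\le1$, and
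$$W'(y)\,(\varepsilon+\omega(y))\ge\varepsilon\qquad\text{on }[0,\tilde b].$$
In particular, $W'(y_i)\ge1$. The coefficient of $y^k$ in $W'$ is nonnegative because $\tilde v\ge0$, so (7) gives $W(1)\ge1$. As $W$ is strictly increasing on $[0,\tilde b]$, this contradicts $W(\tilde b)\le1$.

**Example 2** (the multiplier degree must grow). Let $\phi(x)=-x+x^3$ and $a=1+\varepsilon/2$. The point $\xi=(ax^2,1/a,a,2x^2)$ is feasible, and its slack $h=2x^2(1-v)$ has order one on $T$. By Proposition 3 and Lemma 5, it is not stationary in degree eight. Hence $1/a<b^\star$.

Nevertheless, $\xi$ is globally optimal for $d_2=2$ and all $d_0,d_1$. Any feasible point has $\tilde s_2=cx^2$, and the leading coefficient of $\tilde q_2$ forces $c\ge\deg\tilde v\ge2$. On the invariant interval $E_{\tilde b}\subset(-1,1)$, it follows that
$$L(\tilde v-v)\le2x^2(\tilde v-v).$$
Since $L(1-x^2)=2x^2(1-x^2)$, the quotient $(\tilde v-v)/(1-x^2)$ is nonincreasing along trajectories. Its limit is $\tilde v(0)\ge0$. Thus $\tilde v\ge v$ on $E_{\tilde b}$, and $\tilde b\le1/a$.

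## VII. Conclusions

A point at which sequential sum-of-squares programming stops can remain stationary in higher degree only under strong conditions. With $m$ spare degrees, its gap to the best certificate of any degree is exponentially small. For almost every system, a constant number of spare degrees makes the gap zero.

These results have limits. Theorem 1 provides no bound on the multiplier degrees, the constants in Theorem 3(b) depend on the margins, and $j(n,m)$ is far too large for computation. The criterion of practical size is Theorem 3(a). We have not shown that repeated restarts converge to $b^\star$, and it remains open whether a constant increment suffices without Assumption 2.

## Appendix

We prove that Assumption 2 holds for almost every $\phi$ when $m\ge2$. Let $\mathcal V$ be the space of complex vector fields of degree at most $m$ vanishing at the origin. The triples $(\phi,\lambda,e)$ with $Ae=\lambda e$ and $e\ne0$ form a vector bundle $\mathcal E$ over $\mathbb C\times(\mathbb C^n\setminus\{0\})$. Thus $\mathcal E$ is irreducible of dimension $\dim\mathcal V+1$.

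If $k\lambda-A$ is invertible for all $k\ge2$, the equation $\lambda z\gamma'(z)=\phi(\gamma(z))$ determines a formal *eigencurve* $\gamma(z)=ez+\cdots$. Its $k$-th coefficient is rational on $\mathcal E$ and homogeneous of degree $k$ in $e$.

Choose $c_2,\dots,c_n$ linearly independent over $\mathbb Q$, and consider $\phi_1=x_1$ and $\phi_i=c_ix_1(1+x_i)$ for $i\ge2$. Here $A$ has only the eigenvalues one and possibly zero. An eigencurve for $\lambda=1$ is
$$\gamma(z)=\big(z,\ \exp(c_2z)-1,\ \dots,\ \exp(c_nz)-1\big),$$
whose components are algebraically independent. For each $D$, some maximal minor of the matrix of Taylor coefficients of the monomials $\gamma^\alpha$, $|\alpha|\le D$, is therefore a nonzero rational function on $\mathcal E$. Its zero set has dimension at most $\dim\mathcal V$ and is invariant under scaling of $e$. It thus projects into a proper algebraic subset of $\mathcal V$.

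Remove these countably many subsets, together with the countably many on which the eigenvalues of $A$ satisfy a nontrivial integer relation. This removes a null set of real vector fields. For each remaining $\phi$, no nonzero polynomial vanishes on an eigencurve.

If such a $\phi$ has a Hurwitz linear part, Poincaré's theorem [27] provides a local holomorphic linearization $\Psi$, since the eigenvalues $\lambda_i$ are distinct, nonresonant, and in the left half-plane. For large $t$, a nonconstant trajectory in $\mathcal R$ has the form
$$\Psi\big(a_1\exp(\lambda_1t),\dots,a_n\exp(\lambda_nt)\big)$$
with some $a_i\ne0$. Suppose a polynomial $f$ vanishes on it, and write $f\circ\Psi=\sum f_\alpha y^\alpha$. The exponents $\sum_k\alpha_k\lambda_k$ are distinct and their real parts tend to $-\infty$, so $f_\alpha a^\alpha=0$ for all $\alpha$. Hence $f$ vanishes on the image of the $i$-th axis under $\Psi$, which is an eigencurve. It follows that $f=0$. ∎
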